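# Mode Rotation and High-Power Capacity of Space-Division Multiplexed Optical Channels with Normal Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-power capacity of space-division multiplexing (SDM) is determined for the continuous-time stochastic Manakov equation with strong coupling and normal dispersion. The input is bandlimited, and the root-mean-square (RMS) bandwidth must obey a fixed bound along the whole fiber. The bound may be any number above an explicit threshold. Noise enters at the launch, along the fiber, and at a receiver whose bandwidth is not restricted. For $S$ spatial modes, the capacity is $(2S-1)\log_2\mathrm{SNR}+O(\log\log\mathrm{SNR})$ bits/s per Hz of input bandwidth, uniformly over all sufficiently long periodic frames. The Kerr effect thus costs exactly one of the $2S$ complex channels, whereas $S$ uncoupled cores lose $S$ of them. The rate is achieved by placing the data in a time-ordered mode rotation that propagation nearly conserves.

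## I. Introduction

García-Gómez and Kramer [1] used regular perturbation to model SDM by random unitary mode rotations and additive noise. Their achievable rates, like the single-mode rates in [2], peak at a finite power. The upper bound $\log_2(1+\mathrm{SNR})$ of [3] keeps growing. This leaves open how capacity behaves at high power, and how that behavior depends on the number and the coupling of the modes.

High-power results are available for simplified models. The per-sample model without dispersion has pre-log $1/2$ [4]. The lossless split-step model on a fixed time grid retains one real degree of freedom if the number of steps is fixed [5], and has pre-log at least $1/2$ if that number grows fast enough [6]. These models do not account for spectral broadening, which can change the conclusions [7]. We know of no published result that determines the pre-log of a continuous-time model with dispersion, distributed noise, and bounded broadening.

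We do so for the strong-coupling equation of [1] on a point-to-point link with normal dispersion. Under the assumptions of Section II, the pre-log is $1-1/(2S)$ per channel. In particular, capacity grows without bound although the RMS bandwidth does not, already for one dual-polarization mode.

The argument has two parts. First, bounded broadening forces the total launch intensity to be nearly constant. The intensity has twice the bandwidth of the field, so this costs two real dimensions per Nyquist sample. Second, for constant launch intensity, the time-ordered exponential of $j\mu uu^\dagger$ is conserved to the accuracy of the noise, apart from two boundary factors of low entropy. This matrix is a time-ordered analogue of the rotation $\exp(j\mathbf J_m)$ that describes interference in [1]. Here it carries the data.

Several ingredients have precedents. Modulating scattering data is the idea of nonlinear Fourier transmission [8]. Our matrices are adapted from the Lax pair of the Heisenberg ferromagnet [9], and the reduction of nearly incompressible multi-component condensates to spin dynamics is known in physics [10]. Lemma 1 is a variant of the bilinear virial method [11]. Lemma 7 uses a version of the degree-one factorization of lossless systems [12].

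*Notation:* We write $j=\sqrt{-1}$, and $|\cdot|$ for the Euclidean or operator norm. The average over one time period is $\langle f\rangle$, and $\|f\|^2=\langle|f|^2\rangle$. Subscripts $t$ and $z$ denote derivatives, and $\log$ is the natural logarithm. Constants in $\lesssim$ and $O(\cdot)$, and the generic constant $c$, depend neither on the power nor on the frame length.

## II. Space-Division Multiplexing

### A. Channel Model

With strong coupling, the field $\mathbf u(z,t)\in\mathbb C^M$, $M=2S$, satisfies [1, Eq. (3)], [13], [14]

$$
\frac{\partial\mathbf u}{\partial z}=-j\frac{\beta_2}{2}\frac{\partial^2\mathbf u}{\partial t^2}+j\gamma\kappa g(z)|\mathbf u|^2\mathbf u+\frac{\mathbf n}{\sqrt{g(z)}},\qquad 0\le z\le\mathcal L. \tag{1}
$$

We assume $\beta_2>0$ and $\gamma\kappa>0$. The gain profile $g$ is piecewise continuously differentiable and bounded away from zero, with $g(0)=1$. Let $\log G$ be the total increase of $\log g$, including jumps. Ideal distributed amplification has $g=G=1$.

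Signals are periodic frames of duration $T$, and different frames are independent channel uses. A signal has bandwidth $F$ if its Fourier coefficients vanish outside $|r|\le(FT-1)/2$. Noise of density $N$ has independent circularly symmetric Gaussian coefficients of variance $N/T$ in each component. The input $\mathbf x$ has bandwidth $\mathcal B$, and $n=\mathcal BT$ is an odd integer. There are three independent noise sources with positive densities.

- *Launch:* $\mathbf u(0,\cdot)$ is $\mathbf x$ plus noise of bandwidth $\mathcal B$ and density $N_0$, as produced by a booster amplifier.
- *Fiber:* $\int_0^z\mathbf n\,dz'$ is a Wiener process in $z$. At $z=\mathcal L$ it has bandwidth $\mathcal B_{\rm ASE}$ and density $N_{\rm ASE}$.
- *Receiver:* the output $Y$ consists of all Fourier coefficients of $\mathbf u(\mathcal L,\cdot)$ in white noise of density $N_{\rm R}$.

An input distribution is *admissible* if

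$$
\mathbb E\|\mathbf x\|^2\le M\mathcal P,\qquad
\mathbb E\|\mathbf u_t(z)\|^2\le(2\pi W)^2\,\mathbb E\|\mathbf u(z)\|^2\quad\text{for all }z. \tag{2}
$$

The second condition bounds the RMS distance of the spectrum from the band center by $W$. Taking the largest bandwidth along the fiber follows [3]. Define $\mathrm{SNR}=\mathcal P/(N_{\rm ASE}\mathcal B)$ and

$$
\mathcal C=\frac1{Mn}\sup I(X;Y),
$$

where the supremum is over admissible inputs. The unit is bits/s/Hz/channel, with Hz referring to $\mathcal B$.

### B. Main Result

Put $P_N=N_0\mathcal B+N_{\rm ASE}\mathcal B_{\rm ASE}$ and

$$
W_0^2=G\left(\frac{\mathcal B^2}{4}+\frac{\gamma\kappa P_N}{2\pi^2\beta_2}\right).
$$

**Theorem.** *Consider the channel of Section II-A, with $\beta_2>0$, and fix $W>W_0$. There are constants $c$ and $\mathrm{SNR}_0$, independent of $\mathcal P$ and $n$, such that*

$$
\left|\,\mathcal C-\left(1-\frac1{2S}\right)\log_2\mathrm{SNR}\,\right|\le c\log\log\mathrm{SNR} \tag{3}
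$$

*for all $\mathrm{SNR}\ge\mathrm{SNR}_0$ and all odd $n\ge(\log\mathrm{SNR})^2$.*

One may therefore let $T\to\infty$ before $\mathcal P\to\infty$. The upper bound holds for every finite $W$ and every receiver. The lower bound also holds for $N_0=0$.

The condition on $W$ is mild for $G=1$, since an input of bandwidth $\mathcal B$ can itself have RMS bandwidth near $\mathcal B/2$. For example, take $\gamma\kappa=1.27\,\mathrm{W^{-1}km^{-1}}$, $\beta_2=21.7\,\mathrm{ps^2/km}$, $\mathcal B=\mathcal B_{\rm ASE}=50$ GHz, and $N_0=N_{\rm ASE}=5.9\cdot10^{-18}$ W/Hz. Then $W_0^2\approx(25\text{ GHz})^2+(42\text{ MHz})^2$.

**Corollary.** *Replace (1) by $S$ uncoupled cores, i.e., by [1, Eq. (2)] with $f_{s,r}=0$ for $r\ne s$, $\gamma f_{s,s}>0$, and $\beta_2^{[s]}>0$. If $W$ exceeds the threshold $W_0$ of every core, then (3) holds with $1-1/(2S)$ replaced by $1/2$.*

Strong coupling thus increases the pre-log by the factor $2-1/S$.

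### C. Normalization

Let $P=M\mathcal P$ and

$$
\epsilon^2=\frac{\beta_2\mathcal B^2}{2\gamma\kappa P},\qquad \lambda=\log\frac1\epsilon=\frac12\log\mathrm{SNR}+O(1).
$$

Throughout, $\epsilon$ is small and $n\ge\lambda^2$. Substitute

$$
\mathbf u(z,t)=\sqrt P\,e^{j\gamma\kappa P\int_0^zg}\;u^*\!\left(\beta_2\mathcal B^2z/2,\ \mathcal Bt\right).
$$

The period becomes $n$, the fiber length becomes a constant $L$, and

$$
du=j\left(u_{tt}-\epsilon^{-2}g\,\eta\,u\right)dz+\epsilon g^{-1/2}dw,\qquad u(0)=x+\epsilon w_0, \tag{4}
$$

where $\rho=|u|^2$ and $\eta=\rho-1$. The input has angular frequencies in $[-\pi,\pi]$ and $\mathbb E\|x\|^2\le1$. The powers per component of $w_0$ and $w(z)$ are $s_0$ and $s_1z$, with

$$
s_0+s_1L\le\frac{2\gamma\kappa P_N}{\beta_2\mathcal B^2}.
$$

Write $w=\sum_\varphi\varphi(t)B_\varphi(z)$, a finite sum of Fourier modes with independent real Brownian motions as coefficients. Each $|\varphi|$ is constant in $t$, and $|\varphi_t|\lesssim|\varphi|$ and $\sum_\varphi|\varphi|^2\lesssim1$.

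Equation (4) has a unique global solution that is smooth in $t$. Indeed, it is locally solvable in every Sobolev space $H^s$, $s\ge1$, and the mass and the Hamiltonian control the $H^1$ norm. For a functional $F(u)$, Itô's formula reads

$$
dF=F_z\,dz+\epsilon g^{-1/2}\sum_\varphi\dot F\,dB_\varphi+\frac{\epsilon^2}{2g}\sum_\varphi\ddot F\,dz.
$$

Here $F_z$ is the derivative along the noiseless flow, and dots are derivatives in the direction $\varphi$. With $\nu=\operatorname{Im}(u^\dagger u_t)$, the noiseless flow has

$$
\rho_z=-2\nu_t,\qquad
\nu_z=-\partial_t\left(2|u_t|^2-\tfrac12\rho_{tt}+\frac{g\rho^2}{2\epsilon^2}\right). \tag{5}
$$

Since $0\le\mathbb E\|u(z)\|^2-\mathbb E\|x\|^2\lesssim\epsilon^2$, every admissible input satisfies

$$
\mathbb E\left(\|u(z)\|^2+\|u_t(z)\|^2\right)\lesssim1,\qquad0\le z\le L. \tag{6}
$$

## III. Intensity Fluctuations

### A. Virial Inequality

Let $\mathcal G=(1-\partial_t^2)^{-1}$, which is convolution with $e^{-|t|}/2$. This operator is symmetric, preserves averages, and has $|\partial_t\mathcal Gf|\le\mathcal G|f|$. For a constant $p\ge\epsilon^2$, define

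$$
k=\mathcal G\rho,\qquad q=k+p,\qquad \xi=-k_t/q.
$$

Then $|k_t|\le k$, $|\xi|\le1$, $k_{tt}=k-\rho$, and $\xi_t=(\rho-k)/q+\xi^2$. It follows that

$$
\rho/q\le1+\xi_t,\qquad\langle\rho/q\rangle\le1,\qquad\mathcal G(\rho/q)\le2. \tag{7}
$$

By (5) and the Cauchy–Schwarz inequality,

$$
k_z=-2\partial_t\mathcal G\nu,\qquad k_{tz}=2(\nu-\mathcal G\nu),\qquad
\mathcal G|\nu|\le\sqrt{k\,\mathcal G|u_t|^2}, \tag{8}
$$

$$
|\dot k|,\ |\dot k_t|\le2\sqrt k\,|\varphi|,\qquad|\ddot k|,\ |\ddot k_t|\le2|\varphi|^2. \tag{9}
$$

**Lemma 1.** *Assume (6) and let $\mathcal D=\big\langle\big(\rho(\rho-k)^2+kk_t^2\big)/q\big\rangle$. Uniformly in $p\ge\epsilon^2$,*

$$
\int_0^L\mathbb E\mathcal D\,dz\lesssim\epsilon^2.
$$

*If $z_p=\epsilon/\sqrt p\le L$, then also $\mathbb E\mathcal D(z)\lesssim\epsilon^2$ for some $z\le z_p$.*

*Proof.* Let $\mathcal V=\langle\xi\nu\rangle$. By (5),

$$
\mathcal V_z=\langle\xi_z\nu+2\xi_t|u_t|^2\rangle+\tfrac12\langle\xi_{tt}\rho_t\rangle+\frac g{2\epsilon^2}\langle\xi_t\rho^2\rangle.
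$$

We bound the three terms from below.

From (8), $\xi_z=2(-\nu+\mathcal G\nu+\xi\,\partial_t\mathcal G\nu)/q$. As $\nu^2\le\rho|u_t|^2$, the first term is at least $-2\|u_t\|^2-4\langle|\nu|\,\mathcal G|\nu|/q\rangle$. By (7) and (8),

$$
\langle|\nu|\,\mathcal G|\nu|/q\rangle\le\|u_t\|\,\big\langle(\rho/q)\,\mathcal G|u_t|^2\big\rangle^{1/2}\le\sqrt2\,\|u_t\|^2.
$$

Next, $\xi_{tt}=\rho_t/q+\xi+3\xi(\rho-k)/q+2\xi^3$, so that

$$
\xi_{tt}\rho_t\ge\frac{\rho_t^2}q-6|\rho_t|-\frac{3\rho|\rho_t|}q\ge-6|\rho_t|-\frac{9\rho^2}{4q}.
$$

Moreover, (7) gives $\langle\rho^2/q\rangle\le\langle\rho+|\rho_t|\rangle$. The second term is thus at least $-c(\|u\|^2+\|u_t\|^2)$.

For the third term, the derivative of $k^2/(k+p)$ with respect to $k$ is at least $k/q$. Integration by parts gives

$$
\langle\xi_t\rho^2\rangle\ge\left\langle\frac{(\rho^2-k^2)(\rho-k)}q\right\rangle-\left\langle\frac{k^2k_{tt}}q\right\rangle\ge\mathcal D.
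$$

Now consider the noise. By (9), $|\dot\xi|\lesssim|\varphi|/\sqrt q$ and $|\ddot\xi|\lesssim|\varphi|^2/q$. Also $|\dot\nu|\lesssim|\varphi|(|u|+|u_t|)$ and $|\ddot\nu|\lesssim|\varphi|^2$. Since $q\ge\epsilon^2$, both $\epsilon^2\sum_\varphi|\ddot{\mathcal V}|$ and, by (7), $\sum_\varphi\dot{\mathcal V}^2$ are $O(1+\|u\|^2+\|u_t\|^2)$. The stochastic integral therefore has mean zero, and in integrated form

$$
\epsilon^{-2}\,\mathbb E\mathcal D\lesssim\frac d{dz}\mathbb E\mathcal V+c. \tag{10}
$$

The first claim follows from $|\mathcal V|\le\|u\|\|u_t\|$.

For the second claim, insert $\rho=k-k_{tt}$ and integrate by parts:

$$
\langle\rho\xi^2\rangle=\langle kk_t^2/q^2\rangle-\tfrac23\langle k_t^4/q^3\rangle\le\mathcal D/p.
$$

Hence $|\mathbb E\mathcal V|\lesssim\sqrt{\mathbb E\mathcal D/p}$. Integrate (10) against $\theta^2$ on $[0,z_p]$, where $\theta=\sin(\pi z/z_p)$. This yields

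$$
\int\theta^2\,\mathbb E\mathcal D\,dz\lesssim\epsilon^2z_p+\epsilon\int\theta\sqrt{\mathbb E\mathcal D}\,dz.
$$

By Cauchy–Schwarz, $\int\theta^2\,\mathbb E\mathcal D\,dz\lesssim\epsilon^2z_p$, which proves the claim. ∎

### B. Intensity at the Launch

The next lemma allows the local power to vary arbitrarily over the frame.

**Lemma 2.** *Under (6), we have $\mathbb E\langle\log(1+|k_t|/\epsilon)\rangle\lesssim\log\lambda$ at $z=0$.*

*Proof.* Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $[1,2]$ and is supported in $[1/2,3]$. For $\epsilon\le p\le1/\epsilon$, let $\Theta=\chi(k/p)k_t$.

We have $\|\Theta\|^2\le3\mathcal D$ and $z_p\le\sqrt\epsilon\le L$. Lemma 1 thus provides a $z\le z_p$ with $\mathbb E\langle|\Theta(z)|\rangle\lesssim\epsilon$.

By (7) and (8),

$$
\langle|\Theta_z|\rangle\lesssim\big\langle1_{\{k\le3p\}}\big(|\nu|+\mathcal G|\nu|\big)\big\rangle\lesssim\sqrt p\,\|u_t\|.
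$$

By (9), $|\dot\Theta|\lesssim\sqrt p\,|\varphi|$ and $|\ddot\Theta|\lesssim|\varphi|^2$. Itô's formula and $pz_p\le1$ give

$$
\mathbb E\langle|\Theta(0)|\rangle\lesssim\epsilon+z_p\sqrt p+\epsilon\sqrt{pz_p}+\epsilon^2z_p\lesssim\epsilon.
$$

Sum over the $O(\lambda)$ values $p=2^i\epsilon\le1/\epsilon$, and use $|k_t|\le\epsilon$ where $k\le\epsilon$. At $z=0$ we obtain

$$
\mathbb E\langle|k_t|1_{\{k\le1/\epsilon\}}\rangle\lesssim\epsilon\lambda.
$$

Jensen's inequality now handles the set $k\le1/\epsilon$. On its complement, $\log(1+|k_t|/\epsilon)\le\log(1+k^2)\le2k$, and $\mathbb E\langle k\rangle\lesssim1$. ∎

### C. Constant-Envelope Inputs

Divide the frame into $N=\lfloor n/\lambda^2\rfloor$ blocks $I_i=[t_i,t_{i+1}]$ of length $\ell=n/N\in[\lambda^2,2\lambda^2]$. The offset $t_0$ is chosen later. Expectations of block quantities include an average over $i$.

Call a block quantity $Z\ge0$ *moderate* if $\mathbb E\log(1+Z)\lesssim\log\lambda$. Sums, products, and fixed positive powers of moderate quantities are moderate. By Jensen's inequality, $Z$ is moderate if $\mathbb EZ\le\lambda^c$, or if some conditional expectation of $Z$ is moderate.

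**Lemma 3.** *If $|x(t)|=1$ for all $t$, then the input is admissible, $\mathbb E\|\eta(z)\|^2\lesssim\epsilon^2$ for all $z$, and*

$$
\frac1\epsilon\int_0^L\!\!\int_{I_i}|\eta|\,|u|\,|u_t|\,dt\,dz \tag{11}
$$

*is moderate.*

*Proof.* Consider the Hamiltonian $\mathcal H=\|u_t\|^2+g\|\eta\|^2/(2\epsilon^2)$. At the launch, $\mathbb E\mathcal H\le\pi^2+s_0+O(\epsilon^2)$. The noiseless flow changes $\mathcal H$ only through $g$. The Itô correction is

$$
s_1\langle\rho\rangle+Ms_1\langle\eta\rangle+O(\epsilon^2),
$$

with mean $s_1+O(\epsilon^2)$. Gronwall's inequality gives

$$
\mathbb E\mathcal H(z)\le G(\pi^2+s_0+s_1L)+O(\epsilon^2)\le(2\pi W_0/\mathcal B)^2+O(\epsilon^2).
$$

Since $\mathbb E\|u\|^2\ge1$ and $W>W_0$, the first two claims follow.

Now take $p=1$. We have $\eta^2\le2(\rho-k)^2+2\mathcal G\eta^2$. By (7) and Lemma 1,

$$
\int_0^L\mathbb E\langle\rho\eta^2/q\rangle\,dz\le\int_0^L\mathbb E\left(2\mathcal D+4\|\eta\|^2\right)dz\lesssim\epsilon^2.
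$$

Itô's formula for $k$, together with (8), (9), and Doob's inequality, gives $\mathbb E\langle\sup_zk\rangle\lesssim1$. Since $|k_t|\le k$, we have $\sup_{I_i}k\le2\int_{I_i}k\,dt$. Hence the supremum of $q$ over $[0,L]\times I_i$ is moderate.

The square of (11) is at most

$$
\sup q\;\cdot\;\epsilon^{-2}\!\iint\frac{\rho\eta^2}q\;\cdot\iint|u_t|^2,
$$

and each factor is moderate. ∎

## IV. Mode Rotation

For a signal $u$, let $\mathbf R=uu^\dagger$ and define the rotation $\boldsymbol\Phi(t,s)$ by

$$
\partial_t\boldsymbol\Phi(t,s)=j\mu\,\mathbf R(t)\,\boldsymbol\Phi(t,s),\qquad\boldsymbol\Phi(s,s)=\mathbf I.
$$

Write $\boldsymbol\Phi_i[u]=\boldsymbol\Phi(t_{i+1},t_i)$. For real $\mu$ these matrices are unitary. Two signals $u,u'$ satisfy Duhamel's formula

$$
\boldsymbol\Phi_i[u]-\boldsymbol\Phi_i[u']=j\mu\int_{I_i}\boldsymbol\Phi(t_{i+1},t)\,(\mathbf R-\mathbf R')\,\boldsymbol\Phi'(t,t_i)\,dt. \tag{12}
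$$

We use the grid

$$
\mathcal M=\left\{\mu\in\tfrac{2\pi}\ell\left(\mathbb Z+\tfrac12\right):|\mu|\le\Lambda\right\},
$$

where the constant $\Lambda\ge1$ is fixed in Lemma 6. The grid has $O(\ell)$ points.

### A. Approximate Conservation

Define

$$
\mathbf K=j(u_tu^\dagger-uu_t^\dagger),\qquad\mathbf B=j\mu\mathbf K+j\mu^2(2-\rho)\mathbf R.
$$

Let $\boldsymbol\Psi(z,t)$ solve $\partial_z\boldsymbol\Psi=\mathbf B\boldsymbol\Psi$ with $\boldsymbol\Psi(0,t)=\mathbf I$, using the actual noisy field. Put $\boldsymbol\Psi_i=\boldsymbol\Psi(L,t_i)$. For real $\mu$, the matrix $\mathbf B$ is skew-Hermitian and $\boldsymbol\Psi$ is unitary.

**Lemma 4.** *If $|x(t)|=1$, then*

$$
\frac1\epsilon\max_{\mu\in\mathcal M}\left|\boldsymbol\Psi_{i+1}^\dagger\,\boldsymbol\Phi_i[u(L)]\,\boldsymbol\Psi_i-\boldsymbol\Phi_i[x]\right|
$$

*is moderate.*

*Proof.* The Kerr term is a real scalar potential, so it cancels in the equation for $\mathbf R$. Direct multiplication gives

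$$
\mathbf R_z=\mathbf K_t,\qquad[\mathbf R,\mathbf K]=j(\rho_t\mathbf R-\rho\mathbf R_t).
$$

Therefore

$$
\mathbf F:=j\mu\mathbf R_z-\mathbf B_t+[j\mu\mathbf R,\mathbf B]=2j\mu^2\,\eta\,\mathbf R_t. \tag{13}
$$

The $t$-derivative of $\boldsymbol\Phi(t_{i+1},t)\,\mathbf B\,\boldsymbol\Phi(t,t_i)$ is the same product with $\mathbf B$ replaced by $\mathbf B_t-[j\mu\mathbf R,\mathbf B]$. By (12) and (13), the noiseless flow thus has

$$
\partial_z\boldsymbol\Phi_i=\mathbf B(t_{i+1})\boldsymbol\Phi_i-\boldsymbol\Phi_i\mathbf B(t_i)+\int_{I_i}\boldsymbol\Phi(t_{i+1},t)\,\mathbf F\,\boldsymbol\Phi(t,t_i)\,dt.
$$

Apply Itô's formula to $\boldsymbol\Psi(z,t_{i+1})^\dagger\,\boldsymbol\Phi_i[u(z)]\,\boldsymbol\Psi(z,t_i)$. The outer factors have finite variation in $z$, and their derivatives cancel the two terms with $\mathbf B$. By unitarity, the term with $\mathbf F$ contributes at most $4\Lambda^2\epsilon$ times (11).

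Differentiating (12) gives

$$
\sum_\varphi\left(|\dot{\boldsymbol\Phi}_i|^2+|\ddot{\boldsymbol\Phi}_i|\right)\lesssim\ell\left(1+\int_{I_i}\rho\,dt\right).
$$

For each $\mu$, the stochastic integral and the Itô correction therefore have expected norms $O(\epsilon\ell)$ and $O(\epsilon^2\ell^2)$. By (12), the launch noise contributes $O(\epsilon\ell)$ in expectation. Summing these noise terms over $\mathcal M$ completes the proof. ∎

### B. Receiver

The receiver keeps the angular frequencies $|\omega|\le1/\epsilon$. In normalized units it obtains $y=v+\epsilon r$, where $v$ is the filtered version of $u(L)$ and $r$ is filtered white noise of constant density.

**Lemma 5.** *Under (6), the quantity $\epsilon^{-1}\max_{\mu\in\mathcal M}\big|\boldsymbol\Phi_i[y]-\boldsymbol\Phi_i[u(L)]\big|$ is moderate.*

*Proof.* We have $\|u(L)-v\|\le\epsilon\|u_t(L)\|$. By (12), replacing $u(L)$ with $v$ causes an expected error $O(\epsilon\ell)$.

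Next, $yy^\dagger-vv^\dagger=\epsilon\mathbf N_t+\epsilon^2rr^\dagger$, where $\mathbf N(t)=\int_{t_i}^t(vr^\dagger+rv^\dagger)$. Integrating by parts in (12) gives, for all $\mu\in\mathcal M$,

$$
\frac{|\boldsymbol\Phi_i[y]-\boldsymbol\Phi_i[v]|}\epsilon\lesssim|\mathbf N(t_{i+1})|+\int_{I_i}\left(|\mathbf N|\big(|v|^2+\epsilon^2|r|^2\big)+\epsilon|r|^2\right)dt.
$$

Let $E=\int_{I_i}|v|^2dt$, which is moderate. Given $v$, we have $\mathbb E|\mathbf N(t)|^2\lesssim E$ and $\mathbb E|r(t)|^4\lesssim\epsilon^{-2}$. The conditional mean of the right-hand side is thus $O\big(\ell(1+E)^{3/2}\big)$, which is moderate. ∎

## V. Achievable Rates

### A. Signal Set

Put $d=n-1$, $\zeta=e^{j2\pi t/n}$, and $\delta=\ell^{-2}$. The data is a $\mathbb C^{M-1}$-valued polynomial $b(\zeta)$ of degree at most $d$ with $\sup_t|b|\le\delta$.

By the Fejér–Riesz theorem, there is a unique scalar polynomial $a$ of degree at most $d$ that has no zeros in the closed unit disc and satisfies $a(0)>0$ and $|a|^2=1-|b|^2$ on the circle. We transmit

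$$
x=\zeta^{-d/2}\begin{pmatrix}a\\ b\end{pmatrix}.
$$

This signal is exactly bandlimited and has $|x(t)|=1$.

**Lemma 6.** *There is a constant $\Lambda$ such that, for every offset $t_0$, any two such signals satisfy*

$$
\|b-b'\|\lesssim\sqrt\ell\;\Xi,\qquad\Xi=\max_{i,\ \mu\in\mathcal M}\left|\boldsymbol\Phi_i[x]-\boldsymbol\Phi_i[x']\right|.
$$

*Proof.* Let $f=a^*b-a'^*b'$, which is the lower-left block of $\mathbf R-\mathbf R'$. The function $\log a-\log a'$ is analytic in the disc and real at the origin. Since $|a|,|a'|\le1$,

$$
\|a-a'\|\le\|\log a-\log a'\|\le\sqrt2\,\big\|\log|a|-\log|a'|\big\|\lesssim\delta\|b-b'\|.
$$

Consequently $\|b-b'\|\le2\|f\|$ and $\|\mathbf R-\mathbf R'\|\lesssim\|f\|$.

Consider the coefficients

$$
\hat f_i(\mu)=\ell^{-1/2}\int_{I_i}f(t)\,e^{j\mu(t-t_i)}dt,\qquad\mu\in\tfrac{2\pi}\ell\left(\mathbb Z+\tfrac12\right).
$$

They satisfy Parseval's identity on $I_i$. Integration by parts gives

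$$
\sum_{|\mu|>\Lambda}|\hat f_i(\mu)|^2\lesssim\frac{|f(t_i)|^2+|f(t_{i+1})|^2}\Lambda+\frac1{\Lambda^2}\int_{I_i}|f_t|^2\lesssim\frac1\Lambda\int_{I_i}\left(|f|^2+|f_t|^2\right)
$$

with absolute constants. Since $f$ is bandlimited, $\|f_t\|\le2\pi\|f\|$. We may thus fix an absolute constant $\Lambda$ such that

$$
\|f\|^2\le\frac2n\sum_i\sum_{\mu\in\mathcal M}|\hat f_i(\mu)|^2.
$$

For both signals, $\mathbf R=\operatorname{diag}(1,0,\dots,0)+O(\delta)$. Within a block and for $\mu\in\mathcal M$, we therefore have

$$
\boldsymbol\Phi(t,s)=\operatorname{diag}\big(e^{j\mu(t-s)},1,\dots,1\big)+O(\delta\ell).
$$

Take the lower-left block of (12) and use $|\mu|\ge\pi/\ell$:

$$
|\hat f_i(\mu)|\lesssim\sqrt\ell\;\Xi+\delta\ell\left(\int_{I_i}|\mathbf R-\mathbf R'|^2dt\right)^{1/2}.
$$

Summing the squares gives $\|f\|^2\lesssim\ell\,\Xi^2+\delta^2\ell^3\|f\|^2$. The last term can be absorbed because $\delta^2\ell^3=1/\ell\to0$. ∎

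Let $\mathcal X$ be a maximal set of data polynomials with pairwise distances $\|b-b'\|\ge\ell\epsilon$. To bound its size, represent $b$ by $4n$ equally spaced samples. This embeds a space of real dimension $D=2(M-1)n$ in Euclidean space and multiplies norms by $\sqrt{4n}$.

By Bernstein's inequality, the supremum of each component of $b$ is at most $(1-\pi/8)^{-1}<2$ times its largest sample. The data set thus contains a $D$-dimensional central section of a cube of side $\delta/(2\sqrt M)$. Vaaler's theorem [15] states that every central section of a cube of side one has volume at least one.

By maximality, the balls of Euclidean radius $\sqrt{4n}\,\ell\epsilon$ around the points of $\mathcal X$ cover this section. Each has volume at most $(c\ell\epsilon)^D$. Hence

$$
\log|\mathcal X|\ge D\log\frac\delta{c\ell\epsilon}=2(M-1)n\lambda-O(n\log\lambda). \tag{14}
$$

Let the input be uniform on $\mathcal X$. It is admissible by Lemma 3.

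### B. Entropy of the Boundary Factors

The receiver does not know the $\boldsymbol\Psi_i$. We show that they can be described with few bits, because they are entire functions of $\mu$.

Let

$$
A(t)=\int_0^L\big(|\mathbf K|+|2-\rho|\rho\big)dz.
$$

By Lemma 3, $\mathbb E\langle A\rangle\lesssim1$. Choose $t_0$ so that $N^{-1}\sum_i\mathbb EA(t_i)\lesssim1$. For complex $|\mu|\le2\Lambda$, Gronwall's inequality gives $|\boldsymbol\Psi_i(\mu)|\le e^{cA(t_i)}$. We form a discrete approximation $\hat{\boldsymbol\Psi}_i$ that is accurate to $O(\epsilon)$ on $\mathcal M$.

- If $A(t_i)\le\lambda$, then by Cauchy's estimate the $r$th Taylor coefficient in the variable $\mu/\Lambda$ has norm at most $e^{c\lambda}2^{-r}$. Keep $O(\lambda)$ coefficients and round their entries to precision $\epsilon/\lambda$. There are $e^{O(\lambda^2)}$ possible results.
- Otherwise, round the $O(\ell)$ unitary matrices on $\mathcal M$ to precision $\epsilon$. There are $e^{O(\ell\lambda)}$ possible results. Averaged over $i$, this case has probability $O(1/\lambda)$.

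Therefore

$$
H(\hat{\boldsymbol\Psi}_0,\dots,\hat{\boldsymbol\Psi}_{N-1})\lesssim N(1+\lambda^2+\ell)\lesssim n. \tag{15}
$$

### C. Mutual Information

Round the real and imaginary parts of all entries of $\boldsymbol\Phi_i[x]/\epsilon$ to integers, for all $i$ and all $\mu\in\mathcal M$. This gives an array $Q$ of $O(n)$ integers. Two codewords with the same array have distance $O(\sqrt\ell\,\epsilon)<\ell\epsilon$ by Lemma 6. Thus $Q$ determines $X$.

Given $Y$ and the $\hat{\boldsymbol\Psi}_i$, estimate $Q$ by rounding $\hat{\boldsymbol\Psi}_{i+1}^\dagger\boldsymbol\Phi_i[y]\hat{\boldsymbol\Psi}_i/\epsilon$. By Lemmas 4 and 5, the largest error in a block is moderate.

An integer-valued variable $Z$ has $H(Z)\le2\,\mathbb E\log(1+|Z|)+O(1)$, as one sees by comparing with the distribution proportional to $(1+|Z|)^{-2}$. All the errors together thus have entropy $O(n\log\lambda)$. Adding (15) gives $H(X|Y)\lesssim n\log\lambda$. By (14),

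$$
I(X;Y)\ge2(M-1)n\lambda-O(n\log\lambda). \tag{16}
$$

## VI. Upper Bound

By data processing,

$$
I(X;Y)\le h(u(0))-h(\epsilon w_0), \tag{17}
$$

where the differential entropies refer to the $Mn$ Fourier coefficients. Lemma 2 constrains the intensity of $u(0)$. To turn this into an entropy bound, we need the volume of signals with a given intensity.

### A. Density of the Intensity

Every strictly positive trigonometric polynomial $\varrho$ of degree at most $d$ has a unique factorization

$$
\varrho=\sigma|\phi|^2,\qquad\sigma>0,\qquad\phi(\zeta)=\prod_{r=1}^d(\zeta-\alpha_r),\qquad|\alpha_r|<1.
$$

Define

$$
\Delta=\prod_r(1-|\alpha_r|^2),\qquad\mathcal R=\prod_{r,s}(1-\alpha_r^*\alpha_s)=\Delta\prod_{r<s}|1-\alpha_r^*\alpha_s|^2.
$$

Let $d\varrho$ be Lebesgue measure on the coefficients $(\varrho_0,\dots,\varrho_d)\in\mathbb R\times\mathbb C^d$. Let $d\phi$ be Lebesgue measure on the nonleading coefficients of $\phi$. In terms of the zeros,

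$$
d\phi=\frac1{d!}\prod_{r<s}|\alpha_r-\alpha_s|^2\,d\alpha. \tag{18}
$$

**Lemma 7.** *We have $d\varrho=\sigma^{2d}\mathcal R\,d\sigma\,d\phi$ and $\mathcal R\le\|\phi\|^{2d+1}$. If $v$ ranges over the $\mathbb C^2$-valued polynomials of degree at most $d$, with Lebesgue measure on the coefficients, then for measurable $F\ge0$,*

$$
\int F(|v|^2)\,dv\le\pi^{d+2}\int F(\varrho)\,\sigma\Delta\,d\varrho. \tag{19}
$$

*Proof.* For a polynomial of formal degree $d$, write $\phi^\#(\zeta)=\zeta^d\phi(1/\zeta^*)^*$. The differential of $\zeta^d\varrho=\sigma\phi\phi^\#$ is

$$
h_1\phi^\#+h_2\,\zeta\phi,\qquad h_1=\phi\,d\sigma+\sigma\,d\phi,\qquad\zeta h_2=\sigma\,(d\phi)^\#.
$$

Treat coefficients and their conjugates as independent variables in both domain and range. This does not change the modulus of the determinant. Since $\phi$ is monic, passing to $(h_1,h_2)$ contributes $\sigma^{2d}$.

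The remaining map is the Sylvester matrix of $\phi^\#$ and $\zeta\phi$. Its determinant has modulus $|\phi^\#(0)\prod_r\phi^\#(\alpha_r)|=\mathcal R$. Its $2d+1$ columns have norm $\|\phi\|$, so Hadamard's inequality gives the bound on $\mathcal R$.

To prove (19), let $p_v=\sum_{i=1}^2v_i^\#v_i$, which equals $\zeta^d|v|^2$ on the circle. Consider the map

$$
(\alpha,\boldsymbol\Pi,w)\mapsto v=\big[(1-\alpha^*\zeta)\boldsymbol\Pi+(\zeta-\alpha)(\mathbf I-\boldsymbol\Pi)\big]w. \tag{20}
$$

Here $|\alpha|<1$, $\boldsymbol\Pi$ is a rank-one orthogonal projector, and $w$ has formal degree $d-1$. On the circle, $|v|^2=|\zeta-\alpha|^2|w|^2$.

For almost every $v$, the polynomial $p_v$ has $d$ distinct nonzero zeros in the open disc. At each such zero $\alpha$, the vectors $v(\alpha)$ and $v(1/\alpha^*)$ are orthogonal. We can then choose $\boldsymbol\Pi$ with $(\mathbf I-\boldsymbol\Pi)v(\alpha)=0$ and $\boldsymbol\Pi v(1/\alpha^*)=0$, and divide to obtain $w$. So (20) covers almost every $v$ at least $d$ times.

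Give the projectors their unitarily invariant measure of total mass $\pi$. In the chart where $\boldsymbol\Pi$ projects onto $(1,\theta)^T$, this measure has density one at $\theta=0$. By invariance it suffices to compute the Jacobian of (20) there. With $\psi=(1-\alpha^*\zeta)-(\zeta-\alpha)$, we find

$$
\begin{aligned}
dv_1^\#&=(\zeta-\alpha)\,dw_1^\#-w_1^\#\,d\alpha-\psi\,w_2^\#\,d\theta,\\
dv_2&=(\zeta-\alpha)\,dw_2-w_2\,d\alpha+\psi\,w_1\,d\theta.
\end{aligned}
$$

This map is complex linear in $(dw_1^\#,dw_2,d\alpha,d\theta)$. Division with remainder by $\zeta-\alpha$ has determinant of modulus one. It leaves a $2\times2$ determinant at $\zeta=\alpha$, equal to $-(1-|\alpha|^2)p_w(\alpha)$. The real Jacobian is therefore

$$
(1-|\alpha|^2)^2\,|p_w(\alpha)|^2.
$$

It depends only on $\alpha$ and $|w|^2$, so we can iterate down to a constant vector $w\in\mathbb C^2$, with $\sigma=|w|^2$. In the step from degree $s-1$ to degree $s$,

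$$
p_w(\alpha_s)=\sigma\prod_{r<s}(\alpha_s-\alpha_r)(1-\alpha_r^*\alpha_s).
$$

The product of the $d$ Jacobians is $\sigma^{2d}\Delta\,\mathcal R\prod_{r<s}|\alpha_r-\alpha_s|^2$. The projectors and the multiplicities contribute $\pi^d/d!$, and the constant vector contributes the measure $\pi^2\sigma\,d\sigma$. Now (18) and the formula for $d\varrho$ give (19). ∎

We also need a moment of the density. Let $m=\lceil\lambda\rceil\le n$. By (18) and the orthogonality of the monomials on the disc,

$$
\int\Delta^m\,d\phi=\prod_{r=0}^{d-1}\frac{\pi\,r!\,m!}{(r+m+1)!}\le\frac{(\pi\,m!)^d}{(d!)^{m+1}}.
$$

Since $\varrho_0=\sigma\|\phi\|^2$ and $\|\phi\|\ge1$, integrating over $\sigma$ and using Lemma 7 gives

$$
\int e^{-n\varrho_0}(\sigma\Delta)^m\,d\varrho\le\frac{(2d+m)!}{n^{2d+m+1}}\int\Delta^m\,d\phi\le c^n\frac{(m!)^d}{(d!)^{m+1}}. \tag{21}
$$

### B. Entropy of the Launched Field

Consider any admissible input. Let $\tau_i=\tau_0+in/(2d+1)$ and

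$$
\Gamma(\rho)=\prod_{i=1}^{2d}\left(1+\frac{|k_t(\tau_i)|}\epsilon\right)^{-2}\le1,\qquad k=\mathcal G\rho.
$$

By Lemma 2 and averaging over $\tau_0$, we can choose $\tau_0$ such that $-\mathbb E\log\Gamma\lesssim n\log\lambda$ at $z=0$. Nonnegativity of relative entropy then gives

$$
h(u(0))\le\log\mathcal Z+O(n\log\lambda),\qquad\mathcal Z=\int e^{-n\|u\|^2}\,\Gamma(|u|^2)\,du. \tag{22}
$$

The $2d$ samples in $\Gamma$ are a real linear function of the Fourier coefficients $\rho_1,\dots,\rho_d$. The map to all $2d+1$ samples first multiplies $\rho_r$ by $j\omega_r/(1+\omega_r^2)$, where $\omega_r=2\pi r/n$. It then applies $\sqrt{4d+2}$ times an isometry onto the hyperplane of zero sum. Dropping one sample scales volumes by $(2d+1)^{-1/2}$. The determinant therefore has modulus

$$
\frac{(4d+2)^d}{\sqrt{2d+1}}\prod_{r=1}^d\frac{\omega_r^2}{(1+\omega_r^2)^2}\ge(n/c)^d.
$$

Hence, for any fixed real trigonometric polynomial $\rho'$ of degree at most $d$,

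$$
\int e^{-n\varrho_0}\,\Gamma(\varrho+\rho')\,d\varrho\le(c\epsilon^2/n)^d. \tag{23}
$$

Fix the last $M-2$ components of $u$, with intensity $\rho'$, and integrate over the first two. Apply (19) and then Hölder's inequality with exponents $m/(m-1)$ and $m$. Using $\Gamma\le1$, (21), and (23), we obtain

$$
\begin{aligned}
\int e^{-n\|v\|^2}\,\Gamma(|v|^2+\rho')\,dv
&\le c^n\left(\frac{\epsilon^2}n\right)^{d(1-1/m)}m^d\,n^{-d(1+1/m)}\\
&\le(cm)^n(\epsilon/n)^{2d}.
\end{aligned}
$$

The last step uses $\epsilon^{-1/m}\le e$. The other components contribute $(\pi/n)^{(M-2)n}$. Since $n\ge\lambda^2$,

$$
\log\mathcal Z\le-Mn\log n-2n\lambda+O(n\log\lambda).
$$

Finally, $h(\epsilon w_0)=Mn\log(\pi es_0\epsilon^2/n)$. Combining (17) and (22) gives

$$
I(X;Y)\le I(X;u(0))\le2(M-1)n\lambda+O(n\log\lambda). \tag{24}
$$

Equations (16) and (24), with $2\lambda=\log\mathrm{SNR}+O(1)$, prove the theorem. ∎

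*Proof of the corollary.* A phase shift and a time shift remove $\beta_0^{[s]}$ and $\beta_1^{[s]}$ without changing (2) or the noise statistics. Each core then obeys (1) with $M=2$. Independent codes on the cores give the lower bound.

For the converse, (2) implies (6) for each core, and (24) used only (6). The launch noises are independent, so $I(X;Y)$ is at most the sum of the $S$ bounds (24). ∎

## VII. Conclusions

For normal dispersion and bounded RMS bandwidth, a strongly coupled fiber with $2S$ complex channels retains exactly $2S-1$ of them at high power, while $S$ uncoupled cores retain $S$. The proof is uniform in the frame length. It does not require (1) to be integrable, because (13) holds for any real scalar potential.

The result is asymptotic. It requires powers far above those used in practice, where effects omitted from (1) matter. It does not cover anomalous dispersion, as in the numerical example of [1], because the Hamiltonian in Lemma 3 is then no longer a sum of nonnegative terms. Also, the RMS bandwidth of the field stays bounded, but our decoder uses an optical bandwidth proportional to $\sqrt{\mathcal P}$.

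It remains open whether a receiver with a fixed optical filter achieves the same pre-log. Other open cases are weak coupling with nonzero cross coefficients $f_{s,r}$, and links with interference from independent wavelength channels.
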